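# More Auxiliary Samples Can Hurt Regression-Based Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *condensité* estimator of Reisach, Collier, Luedtke and Chambaz fits a kernel-smoothed conditional density by least squares over a convex class, with $M$ auxiliary samples per observation. Their excess risk bound has order $n^{-1/2}$ for every $M$, and they ask for a theory of the benefit of larger $M$. We show that larger $M$ can be polynomially worse. For each large $n$ and each bandwidth $h$ between about $\sqrt{\log n/n}$ and a constant, we construct a model of polynomial size with discrete covariates. On this model, *every* class covered by their theorem estimates the smoothed density with maximal risk at least of order $\sqrt{\log n/n}$, once $M$ is large relative to the complexity of the class. Yet for any $M_0\ge1/h$, an explicit convex class attains $\log n/n$ at $M=M_0$. Multiplying $M_0$ by a constant destroys this gain. We also show that, for a fixed law, a fixed small bandwidth and classes depending on $n$, the rescaled excess risk can converge to any prescribed $[0,1]$-valued function of $M$. Finally, for bounded finite models and $M\ge1/h$, a suitable class combined with the method's renormalization step avoids the lower bound.

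## 1 Introduction

Conditional density estimation describes the whole law of a response $Y$ given covariates $X$. Reducing it to regression makes the many available regression methods usable for this task. Reisach et al. (2025) propose such a reduction, called *condensité*. It pairs each observation with $M$ random points in the response space, labels each point by a kernel of bandwidth $h$ centered at the observed response, and fits all labels in one least-squares problem.

For convex classes satisfying an entropy condition, their Theorem 1 bounds the excess risk by a quantity of order $h^{-2}n^{-1/2}$. Two parts of the method are absent from this theorem. The bound does not depend on $M$, and it concerns the estimate before it is renormalized to a density. Their experiments favor larger $M$, and they leave a theoretical account of this effect as an open problem.

It is natural to expect that larger $M$ can only help. The population criterion does not depend on $M$, and increasing $M$ only removes Monte Carlo noise from the empirical criterion. We show that this noise can act as a regularizer which no choice of convex class can replace.

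**Contribution.** Our main result, in Section 3, concerns a finite model that depends on $n$ and $h$, with error measured against the smoothed density. For large $M$, every convex class has maximal risk at least of order $\sqrt{\log n/n}$ on this model (Theorem 1). Hence no analysis that is uniform in $M$ can improve on the order $n^{-1/2}$ there, once approximation error is counted. At a given $M\ge1/h$, a suitable class attains $\log n/n$ (Theorem 2). Among bounded classes of a given complexity, we locate the transition between these rates up to a constant factor in $M$ (Corollary 1).

Section 4 shows that, with classes depending on $n$, the dependence on $M$ can take any shape (Theorem 3). Section 5 shows how renormalization can restore the fast rate for bounded finite models (Theorem 4). Section 2 reviews earlier work, and Sections 6 and 7 discuss the results. The proofs are in Appendices B to D.

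## 2 Related Literature

Our results connect work on auxiliary samples, on least squares over convex classes, and on non-monotone risks.

**Auxiliary samples.** Kernel evaluations of the response were used as regression targets by Fan, Yao and Tong (1996). With $M$ targets per observation, the data resemble repeated measurements, for which risk bounds improve with the number of measurements (Cai and Yuan, 2011; Li, 2026). Finite simulation budgets are also analyzed in generative regression (Chen, Guo and Shen, 2026). The preprint *Conditional Flow Matching* (2026) obtains monotonicity in the budget for a location model and notes that the result is specific to that model. In contrastive learning, more negative samples can hurt (Arora et al., 2019), but there the population criterion changes with their number.

**Least squares over convex classes.** For a large dictionary of $N$ functions, the optimal rate is $\log N/n$ for competing with its best element and $\sqrt{\log N/n}$ for competing with its convex hull (Tsybakov, 2003). Least squares over the hull can be slow even for the first task (Lecué and Mendelson, 2009). Dai, Rigollet and Zhang (2012, Proposition 2.2) show this with a cross-polytope whose center is the truth. Their example is the closest predecessor of Theorem 1, and our model is a bounded, density-valued variant of it. $Q$-aggregation attains the fast rate by changing the criterion (Rigollet, 2012; Dai et al., 2012). Chatterjee (2014) relates the least-squares error to local Gaussian widths, and Al-Ghattas (2026) shows that enlarging a convex class can lower the risk.

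**Non-monotone risks.** Empirical risk minimizers can deteriorate with more observations (Loog, Viering and Mey, 2019), although optimal tuning removes this effect in some linear models (Nakkiran et al., 2021). Chen et al. (2021) prescribe the rises and falls of a linear regression risk as a function of dimension, which inspired the form of Theorem 3. The idea that many weak directions act as an implicit penalty is known from overparametrized linear regression (Bartlett et al., 2020; Kobak, Lomond and Sanchez, 2020).

**Placing our contribution.** The lower bounds for least squares cited above concern the convex hull. Ours covers all convex classes, including misspecified ones and ones that leave the span of the model. The distinction matters, because Theorem 2 shows that a slight enlargement of the hull is fast when enough Monte Carlo noise is present. Our comparisons across $M$ keep both the observations and the population criterion fixed. The deterioration persists when the class is re-optimized for each $M$ under a fixed complexity budget.

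## 3 Method

We first describe the estimator and the mechanism behind our results, and then state the main result.

### 3.1 Overview

**Setting and objective.** Let $(X_i,Y_i)_{i\le n}$ be i.i.d. on $\mathcal X\times[0,1]$, with covariate law $P_X$ and conditional density $f^\star$. Let $K$ be a bounded symmetric probability density with finite second moment, such as the Gaussian density. Put $K_h=h^{-1}K(\cdot/h)$ and $c=\max(1,\|K\|_\infty)$.

Draw independent uniform points $Y'_{im}\in[0,1]$ for $i\le n$ and $m\le M$, and set $Z_{im}=K_h(Y_i-Y'_{im})$. We call each pair $(i,m)$ a *row*. Let $\mathcal F$ be a uniformly bounded convex class of nonnegative functions, fixed before the data are drawn. The estimator is any measurable minimizer

$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\frac1{nM}\sum_{i=1}^n\sum_{m=1}^M\big[Z_{im}-f(Y'_{im}|X_i)\big]^2.\tag{1}$$

We assume that it exists and that suprema over $\mathcal F$ are measurable. By $M=\infty$ we mean that the average over $m$ is replaced by an integral over $[0,1]$.

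Write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ for the inner product, norm and distance of $L^2(P_X\otimes\mathrm{Unif}[0,1])$. The regression function in (1) is $f_h^\star=T_hf^\star$, where

$$T_hf(y|x)=\int_0^1K_h(y'-y)f(y'|x)\,dy'.$$

We study the risk $\mathbb E\|\hat f-f_h^\star\|^2$. The excess risk $\mathcal E_h$ of Reisach et al. is related to it by

$$\|\hat f-f_h^\star\|^2=\mathcal E_h(\hat f)+\operatorname{dist}(f_h^\star,\mathcal F)^2.$$

Their post-processing step replaces a nonnegative $f$ by $\operatorname{norm}(f)=f/\int_0^1f(y|\cdot)\,dy$.

**Key idea.** A convex class that approximates a model also approximates its convex hull. With discrete covariates and $M=\infty$, the noise occupies about $|\mathcal X|/h$ dimensions. We choose the model so that its hull fits a constant fraction of this noise. Every convex class that approximates the model must then overfit.

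For finite $M$, the noise occupies many more dimensions. A thin extension of the class in these directions lowers the empirical loss while barely changing the estimate. Making the extension available only near one point of the model creates a penalty for leaving that point.

**Illustration.** The following Gaussian picture is only a guide to the proofs. Let the model consist of $0$ and the signed coordinate vectors of $\mathbb R^p$, with $p\approx\sqrt n$ and noise of size $n^{-1/2}$ per coordinate. The noise has $\ell_1$-norm about one. When the truth is $0$, any convex set containing the model therefore fits much of it, and the squared error is about $p/n\approx n^{-1/2}$.

Now add coordinates that carry only Monte Carlo noise, attach a thin box in these coordinates to the point $0$, and take the convex hull. A fit with weight $t$ on the other model points can use only a fraction $1-t$ of the box. This raises its empirical loss in proportion to $t/\sqrt M$. The effect is a lasso penalty that fades as $M$ grows.

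### 3.2 Theoretical Main Result

Reisach et al. consider classes bounded by $c/h$ that satisfy the following condition on covering numbers.

**Assumption 1.** There are an envelope $F$ and constants $A>0$ and $\rho\in[0,1)$ such that, for all finitely supported laws $Q$ and all $\varepsilon>0$,
$$\log\mathcal N(\varepsilon,\mathcal F,L^2(Q))\le\big(A\|F\|_{L^2(Q)}/\varepsilon\big)^{2\rho}.$$

We measure complexity by

$$\Gamma(\mathcal F)=\sup\ \mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_ia_if(y_i|x_i).$$

Here the $\epsilon_i$ are independent uniform signs, and the outer supremum is over finitely many points $(x_i,y_i)$ and weights with $\sum_ia_i^2\le1$. Under Assumption 1 with $F\le U$, Dudley's entropy bound gives $\Gamma(\mathcal F)\lesssim A^\rho U/(1-\rho)$. Thus $\Gamma$ is finite for every class covered by their theorem.

Unless stated otherwise, the positive constants $h_0$, $n_0$ and $C$ depend only on $K$, and $C$ may change between occurrences. In this section $k$ is an integer and

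$$n\ge n_0,\qquad\log n\le k\le\sqrt n,\qquad\psi=\sqrt{k/n},\qquad\psi\le h\le h_0.\tag{2}$$

The rates quoted in the introduction correspond to $k=\lceil\log n\rceil$.

**Theorem 1 (Lower bound for every convex class).** *Under (2), there are a finite set $\mathcal X$ with uniform $P_X$ and at most $e^{2k}$ conditional densities $f_0,\dots,f_N$, all bounded by $3$, with the following property. Write $g_j=T_hf_j$, and let $\mathbb E_j$ denote expectation under $f^\star=f_j$. For every convex class $\mathcal F$ with values in $[0,U]$ and every*

$$M\ge C\,\Gamma(\mathcal F)^2\,(U^2+1/h)/k,\tag{3}$$

*we have*

$$\mathbb E_0\|\hat f-g_0\|^2+\max_j\operatorname{dist}(g_j,\mathcal F)^2\ge\psi/C.\tag{4}$$

*In particular, $\max_j\mathbb E_j\|\hat f-g_j\|^2\ge\psi/(2C)$. For $M=\infty$, both conclusions hold with no condition on $\Gamma(\mathcal F)$.*

The class may be chosen with full knowledge of the model, $P_X$, $n$ and $h$. The next result shows that (3) cannot be dropped.

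**Theorem 2 (Fast rate from Monte Carlo noise).** *Consider the model of Theorem 1 and any integer $M_0\ge1/h$. There is a convex polytope $\mathcal F_{M_0}$ of functions with values in $[0,4]$ that contains $g_0,\dots,g_N$, lies within uniform distance $C\psi$ of their convex hull, and satisfies $\Gamma(\mathcal F_{M_0})^2\le CkM_0h$. With this class and $M=M_0$,*

$$\max_j\mathbb E_j\|\hat f-g_j\|^2\le C\psi^2.$$

**Corollary 1 (The transition in $M$).** *Consider the model of Theorem 1.*

*(a) For the class $\mathcal F_{M_0}$,*

$$\mathbb E_0\,\mathcal E_h(\hat f)\le C\psi^2\ \text{ if }M=M_0,\qquad\mathbb E_0\,\mathcal E_h(\hat f)\ge\psi/C\ \text{ if }M\ge CM_0.$$

*If also $h\le\sqrt\psi$, both bounds hold for $\mathbb E_0\|\operatorname{norm}(\hat f)-f_0\|^2$, the mean integrated squared error of the post-processed estimate.*

*(b) Fix $\Gamma_0\ge6\sqrt k$. For finite $M$, let $R(M)$ be the infimum of $\max_j\mathbb E_j\|\hat f-g_j\|^2$ over all convex classes with values in $[0,4]$ and $\Gamma(\mathcal F)\le\Gamma_0$. Then*

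$$\begin{aligned}R(M)&\le C\psi^2&&\text{if }1\le Mh\le\Gamma_0^2/(Ck),\\ \psi/C\le R(M)&\le C\psi&&\text{if }Mh\ge C\,\Gamma_0^2/k.\end{aligned}$$

## 4 Hyperparameter Analysis: The Effect of $M$ Can Be Arbitrary

Corollary 1 might suggest that the risk first falls and then rises with $M$. Assumption 1 implies no such shape, even for a well-specified class and a fixed law.

**Theorem 3 (Prescribed risk curves).** *Let $X$ and $Y$ be independent and uniform on $[0,1]$. Fix $h\in(0,h_0]$, $\rho\in(0,1)$, $\gamma\in(\frac1{1+\rho},1)$ and any sequence $r_1,r_2,\ldots\in[0,1]$. There are convex polytopes $\mathcal F^{(n)}$, not depending on $M$, that contain $f_h^\star$, take values in $[0,2]$ and satisfy Assumption 1 with $A=1$ and $F=2$, such that the estimator over $\mathcal F^{(n)}$ obeys*

$$\lim_{n\to\infty}n^\gamma\,\mathbb E\,\mathcal E_h(\hat f)=r_M\qquad\text{for every integer }M\ge1.$$

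For example, the limit can be $0$ for odd $M$ and $1$ for even $M$. The exponent $\gamma$ can be arbitrarily close to $1/(1+\rho)$, the classical least-squares exponent for this entropy.

## 5 Post-Processing

Theorem 1 concerns the raw estimate, as does the bound of Reisach et al. By Corollary 1(a), renormalization does not automatically repair the slow rate. It does allow the class to stay far from the regression targets, and this freedom can be exploited.

**Theorem 4 (Fast rate from renormalization).** *Let $N\ge2$, and let $g_1,\dots,g_N$ take values in $[0,B]$ with $\int_0^1g_j(y|x)\,dy\ge1/2$ for all $x$. Let $\mathcal F$ be the convex hull of*

$$\phi_j(y|x)=\frac{g_j(y|x)}{4\,\|g_j(\cdot|x)\|_{L^2[0,1]}},\qquad j=1,\dots,N.$$

*Suppose $f^\star\le B$ and $1/h\le M<\infty$. For every $P_X$, every $j$ and every $t>0$, with probability at least $1-e^{-t}$,*

$$\|\operatorname{norm}(\hat f)-\operatorname{norm}(g_j)\|^2\le C_B\Big(\|g_j-f_h^\star\|^2+\frac{\log N+t}n\Big),$$

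*where $C_B$ depends only on $B$ and $K$.*

On the model of Theorem 1, one class thus estimates the normalized targets at rate $\psi^2$ for all finite $M\ge1/h$.

The theorem also applies to infinite models that need not be convex. Suppose $f^\star$ belongs to a set of conditional densities bounded by $B$, with $\|\cdot\|$-entropy $O(\varepsilon^{-2\rho})$ for some $\rho>0$. Taking the $g_j$ to be an $\varepsilon$-net with $\varepsilon^2=n^{-1/(1+\rho)}$ gives mean integrated squared error $O(n^{-1/(1+\rho)}+\|f_h^\star-f^\star\|^2)$.

Theorem 4 combines two known ideas. Division by the $L^2$-norm is the normalization in the spherical score (see Gneiting and Raftery, 2007). For a dictionary of equal norms, least squares over a shrunken hull selects the same weights as $Q$-aggregation. Our observation is that the post-processing step undoes both changes of scale.

## 6 Discussion and Limitations

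**Considerations for applying *condensité*.** For a given class, $M$ can act as an inverse regularization parameter, so it should be validated together with the class. One way to use a larger budget safely is to average several fits, each based on $M_0$ fresh auxiliary samples per observation. By convexity, the average has risk at most that of one fit. In Corollary 1(a), averaging keeps the rate $\psi^2$, whereas pooling the same samples gives at least order $\psi$.

**Theoretical result.** Theorem 1 does not assert that the exponent $1/2$ is sharp for fixed $A$ and $\rho$. A small class can have a smaller excess risk, but by (4) it then pays in approximation error. Our results also leave room for upper bounds that decrease in $M$. They show that the risk itself need not follow such bounds.

**Limitations.** The model of Theorem 1 depends on $n$ and $h$, and the proof needs discrete covariates and $h\ge\psi$. Explicit penalties, data-dependent classes and non-convex classes are outside its scope. Our classes are purpose-built and we report no experiments, so we make no claim about how often the effect occurs with neural networks or trees. The class in Theorem 4 may be too large for computation.

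## 7 Conclusion

There are finite models on which the raw *condensité* estimator cannot beat the order $n^{-1/2}$ uniformly in $M$, whichever convex class is used. On these models the fast rate can be recovered by retaining Monte Carlo noise, or by designing the class for the renormalization step. A theorem stating that more auxiliary samples lower the risk needs assumptions beyond convexity and entropy.

## Appendix A: Glossary

| Symbol | Meaning |
|---|---|
| $[k]$ | The set $\{1,\dots,k\}$ |
| $\Vert\cdot\Vert_2$ | The norm of $L^2[0,1]$, in the variable $y$ |
| $\langle f,g\rangle_n$ | $n^{-1}\sum_i\int_0^1(fg)(y\mid X_i)\,dy$, with seminorm $\Vert\cdot\Vert_n$ |
| $\langle f,g\rangle_{nM}$ | $(nM)^{-1}\sum_{i,m}(fg)(Y'_{im}\mid X_i)$, with seminorm $\Vert\cdot\Vert_{nM}$ |
| $Z$ | The array $(Z_{im})$, treated as a function on the rows |

The standard inequalities used below can be found in Boucheron, Lugosi and Massart (2013). We use contraction in the following form: if each $\varphi_i$ is $a_i$-Lipschitz, then $\mathbb E\sup_{t\in T}\sum_i\epsilon_i\varphi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\epsilon_ia_it_i$.

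## Appendix B: Proof of the Main Result

We begin with two lemmas (B.1) and construct the model (B.2). We then show that its hull fits a constant fraction of the noise (B.3) and bound the Monte Carlo error (B.4). These steps give Theorem 1 (B.5). Theorem 2 and Corollary 1 follow in B.6 and B.7.

### B.1 Smoothing and concentration

Set $\delta=10^{-3}$. Choose $h_0\le1/4$ so small that

$$12h_0\int|t|K(t)\,dt\le\frac{\delta^2}{16},\qquad\int_0^{1/(2h_0)}(K-6h_0)_+\ge\frac14,\qquad\int_0^{1/(2h_0)}K^2\ge2h_0.\tag{5}$$

This is possible because the middle integral tends to $1/2$ as $h_0\to0$. The operator $T_h$ is self-adjoint, preserves nonnegativity, and is a contraction for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

**Lemma 1.** *Let $e:\mathbb R\to[-1,1]$ be a step function that vanishes outside $[0,1]$ and has at most $3h_0/h$ jumps. Then $\|T_he-e\|_2\le\delta/4$.*

*Proof.* The functions $e(\cdot+ht)$ and $e$ differ on a set of measure at most $3h_0|t|$, and by at most $2$. Jensen's inequality gives $\|T_he-e\|_2^2\le12h_0\int|t|K(t)\,dt$. ∎

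**Lemma 2.** *Suppose $Mh\ge1$ and $f^\star\le B$. Let $\phi$ and $d$ be fixed functions with $|\phi|,|d|\le B$. For $t>0$, each of*

$$|\langle Z,d\rangle_{nM}-\langle f_h^\star,d\rangle|\qquad\text{and}\qquad|\langle\phi,d\rangle_{nM}-\langle\phi,d\rangle|$$

*exceeds $C_B(\|d\|\sqrt{t/n}+t/n)$ with probability at most $2e^{-t}$.*

*Proof.* The quantity $\langle\phi,d\rangle_{nM}$ is an average of $n$ i.i.d. variables bounded by $B^2$, with second moment at most $B^2\|d\|^2$. Bernstein's inequality gives the second claim.

For the first, put $V=M^{-1}\sum_mZ_{1m}d(Y'_{1m}|X_1)$ and take $|\lambda|\le1/(2cB)$. We have $Z_{1m}/M\le c$, and $e^w\le1+w+w^2$ for $|w|\le1$. Conditional independence of the rows gives

$$\mathbb E[e^{\lambda V}\mid X_1,Y_1]\le e^w,\qquad w=\big(\lambda T_hd+c\lambda^2T_h(d^2)\big)(Y_1|X_1).$$

Here $|w|\le1$ and $w^2\le3\lambda^2T_h(d^2)(Y_1|X_1)$. Moreover $\mathbb E\,T_h(d^2)(Y_1|X_1)=\langle f_h^\star,d^2\rangle\le B\|d\|^2$. Applying the same elementary inequality again yields

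$$\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le(c+3)B\lambda^2\|d\|^2.$$

The Chernoff bound for $n$ independent copies of $V$ proves the claim. ∎

### B.2 Constructing the model

Let $p$ and $J$ be the largest powers of two not exceeding $1/\psi$ and $h_0/h$, respectively. By (2), $q=p/J$ is an integer. Set $\mathcal X=[k]\times[q]$.

Divide $[1/4,3/4)$ into $J$ equal intervals. Let $\varphi_l$ equal $1$ on the left half of the $l$-th interval, $-1$ on its right half, and $0$ elsewhere. Let $H$ be a $p\times p$ Hadamard matrix with columns indexed by $[q]\times[J]$. For $a\in[k]$ and $b\in[p]$, define

$$w_{a,b}(y|x_1,x_2)=\mathbf 1\{x_1=a\}\sum_{l=1}^JH_{b,(x_2,l)}\,\varphi_l(y).$$

These functions are orthogonal, and $\|w_{a,b}\|^2=1/(2k)$.

Let $\Sigma\subseteq\{-1,1\}^k$ be a maximal set whose pairwise Hamming distances exceed $\delta k$. By maximality, every sign vector is within Hamming distance $\delta k$ of $\Sigma$. Enumerate the functions

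$$e_{b,\sigma}=\sum_{a=1}^k\sigma_aw_{a,b},\qquad b\in[p],\ \sigma\in\Sigma,$$

as $e_1,\dots,e_N$, and put $e_0=0$. The model is

$$f_j(y|x)=2\sin^2(\pi y)+e_j(y|x),\qquad0\le j\le N.$$

Since $2\sin^2(\pi y)\ge1$ on $[1/4,3/4]$, these are conditional densities with values in $[0,3]$. Their number is at most $1+2^k\sqrt n\le e^{2k}$.

Each $e_j(\cdot|x)$ and $w_{a,b}(\cdot|x)$ has at most $2J+1\le3h_0/h$ jumps, so Lemma 1 applies. For $j\ne0$ and $l\ne j$, orthogonality and the separation of $\Sigma$ give $\langle e_j,e_j-e_l\rangle\ge\delta$. Therefore

$$\langle e_j,g_j-g_l\rangle\ge\delta/2\qquad(j\ne0,\ l\ne j).\tag{6}$$

### B.3 The hull fits a fraction of the noise

In B.3 to B.5 the truth is $f_0$. Let $n_x$ count the observations with $X_i=x$. Let $\Omega$ be the event that $n_x|\mathcal X|/n\in[1/2,3/2]$ for every $x$. Since $|\mathcal X|\le k/\psi\le n^{3/4}$, Chernoff's bound and a union bound give $\mathbb P(\Omega)\ge1/2$ for $n\ge n_0$.

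Fix covariates in $\Omega$, and write $\mathbb E'$ for expectation given the covariates. On $\Omega$ we have $\|\cdot\|_n^2\le\frac32\|\cdot\|^2$. Define

$$\tilde f(y|x)=\frac1{n_x}\sum_{i:X_i=x}K_h(Y_i-y),\qquad\zeta=\tilde f-g_0.$$

Using $\int K_h^2\le c/h$, $Jh>h_0/2$ and $kp/n\le\psi$, we obtain

$$\mathbb E'\|\zeta\|_n^2\le\frac{c|\mathcal X|}{nh}=\frac{ckp}{nJh}\le\frac{2c}{h_0}\,\psi.\tag{7}$$

Consider the coefficients

$$S_{a,b}=\langle\zeta,T_hw_{a,b}\rangle_n=\frac1n\sum_i\Big(T_h^2w_{a,b}(Y_i|X_i)-\mathbb E'\,T_h^2w_{a,b}(Y_i|X_i)\Big).$$

Only observations whose first covariate equals $a$ contribute, and there are between $n/(2k)$ and $3n/(2k)$ of them. Each contributing summand is bounded by $2$ and has variance at most $1$.

Its variance is also at least $1/4$. To see this, write $w=w_{a,b}(\cdot|X_i)$. Lemma 1 gives $\|T_h^2w-w\|_2\le\delta/2$. On $[1/4,3/4)$ we have $f_0\ge1$ and $|w|=1$, and $w$ integrates to zero. Hence, for every constant $z$,

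$$\Big(\int_0^1(T_h^2w-z)^2f_0\Big)^{1/2}\ge\Big(\int_{1/4}^{3/4}(w-z)^2\Big)^{1/2}-\frac\delta2\ge\frac1{\sqrt2}-\frac\delta2\ge\frac12.$$

The variance $V$ of $nS_{a,b}$ thus lies in $[n/(8k),3n/(2k)]$. Its fourth moment is at most $3V^2+4V\le4V^2$ for $n\ge n_0$. Hölder's inequality gives $\mathbb E'|nS_{a,b}|\ge V^{3/2}/(4V^2)^{1/2}=\sqrt V/2$. Consequently,

$$\mathbb E'|S_{a,b}|\ge\frac1{6\sqrt{kn}},\qquad\mathbb E'S_{a,b}^2\le\frac3{2kn}.$$

For each $b$, choose $\sigma^b\in\Sigma$ that differs from the signs of $(S_{a,b})_a$ in at most $\delta k$ places. By Cauchy–Schwarz,

$$\mathbb E'\sum_a\sigma_a^bS_{a,b}\ge\mathbb E'\sum_a|S_{a,b}|-2\sqrt{\delta k}\,\Big(\mathbb E'\sum_aS_{a,b}^2\Big)^{1/2}\ge\Big(\frac16-\sqrt{6\delta}\Big)\psi\ge\frac\psi{12}.$$

Put $v=\frac\psi{12}\sum_bT_he_{b,\sigma^b}$. Since $p\psi\le1$, the function $g_0+v$ lies in the convex hull of $g_0,\dots,g_N$. Orthogonality and the contraction property of $T_h$ give $\|v\|_n^2\le p\psi^2/144$. As $p>1/(2\psi)$,

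$$\mathbb E'\big[\|\zeta\|_n^2-\|\zeta-v\|_n^2\big]=\mathbb E'\big[2\langle\zeta,v\rangle_n-\|v\|_n^2\big]\ge\frac{p\psi^2}{144}\ge\frac\psi{288}.$$

Let $G=(\|\zeta\|_n-\|\zeta-v\|_n)_+$. The expression in brackets is at most $2G\|\zeta\|_n$. Cauchy–Schwarz and (7) then give a constant $c_1>0$, depending only on $K$, such that

$$\mathbb E'G^2\ge c_1\psi\qquad\text{on }\Omega.\tag{8}$$

### B.4 Symmetrization

Let $D(f)$ be $\|f\|_{nM}^2-2\langle Z,f\rangle_{nM}$ minus its conditional expectation given all observations $(X_i,Y_i)$. Put $\Delta=\sup_{\mathcal F}D-\inf_{\mathcal F}D$.

Given the observations, the rows are independent. The map $t\mapsto t^2-2Z_{im}t$ is $2\max(U,Z_{im})$-Lipschitz on $[0,U]$. Conditional symmetrization, contraction and the definition of $\Gamma$ give, for either sign,

$$\mathbb E\sup_{\mathcal F}(\pm D)\le\frac{4\Gamma(\mathcal F)}{nM}\,\mathbb E\Big(\sum_{i,m}(U^2+Z_{im}^2)\Big)^{1/2}.$$

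Since $\mathbb EZ_{im}^2\le c/h$,

$$\mathbb E\Delta\le8\,\Gamma(\mathcal F)\sqrt{\frac{U^2+c/h}{nM}}.\tag{9}$$

For $M=\infty$ we have $\Delta=0$.

### B.5 Combining the parts

On $\Omega$, the conditional expectation in the definition of $D(f)$ equals $\|f-\tilde f\|_n^2-\|\tilde f\|_n^2$. By (1), $\|\hat f-\tilde f\|_n^2\le\|f-\tilde f\|_n^2+\Delta$ for all $f\in\mathcal F$. The triangle inequality gives

$$\|\zeta\|_n-\|\hat f-g_0\|_n\le\|\hat f-\tilde f\|_n\le\|\zeta-v\|_n+\|f-g_0-v\|_n+\sqrt\Delta.$$

Let $\alpha=\max_j\operatorname{dist}(g_j,\mathcal F)$. The distance to a convex set is a convex function, so $\operatorname{dist}(g_0+v,\mathcal F)\le\alpha$. Taking the infimum over $f$ yields

$$G\le\sqrt{3/2}\,\big(\|\hat f-g_0\|+\alpha\big)+\sqrt\Delta\qquad\text{on }\Omega.$$

We square, take expectations and use (8):

$$\frac{c_1\psi}2\le\frac92\big(\mathbb E_0\|\hat f-g_0\|^2+\alpha^2\big)+3\,\mathbb E\Delta.$$

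If the constant in (3) is large enough, (9) gives $3\,\mathbb E\Delta\le c_1\psi/4$. This proves (4). Each of the two terms in (4) is at most $\max_j\mathbb E_j\|\hat f-g_j\|^2$, which completes the proof of Theorem 1. ∎

### B.6 A class that uses the Monte Carlo noise

We now prove Theorem 2, so $M=M_0$. Divide $[0,1]$ into $L=\lceil nM_0h/h_0\rceil$ equal bins. Let $\tau=16C_1\psi$, with $C_1$ the constant in (10) below. Define

$$\mathcal F_{M_0}=\Big\{\sum_{l=0}^N\lambda_lg_l(y|x)+u(y):\ \lambda_l\ge0,\ \sum_l\lambda_l=1,\ u\text{ constant on each bin},\ 0\le u\le\lambda_0\tau\Big\}.$$

This polytope contains the hull of the $g_l$ and lies within uniform distance $\tau$ of it. For $n\ge n_0$ we have $\tau\le\delta/8$, so its functions take values in $[0,4]$.

**Complexity.** By the sub-Gaussian maximal inequality, the hull contributes at most $3\sqrt{2\log(N+1)}\le6\sqrt k$ to $\Gamma$. The functions $u$ contribute at most
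$$\tau\sum_{\text{bins }I}\Big(\sum_{i:\,y_i\in I}a_i^2\Big)^{1/2}\le\tau\sqrt L.$$
Hence $\Gamma(\mathcal F_{M_0})^2\le CkM_0h$.

**A good event.** Let the truth be $f_j$, and put $\xi=Z-g_j$. Apply Lemma 2 with $B=3$ and $t=3k$, and take a union bound over $l$. Together with (6), this shows that with probability at least $1-C/n$,

$$\max_l|\langle\xi,g_l-g_j\rangle_{nM}|\le C_1\psi,\qquad\text{and, if }j\ne0,\quad\min_{l\ne j}\langle e_j,g_j-g_l\rangle_{nM}\ge\delta/4.\tag{10}$$

Next define

$$s=\frac1{nM}\sum_{\text{bins }I}\Big(\sum_{(i,m):\,Y'_{im}\in I}\xi_{im}\Big)_+.$$

For $z\ge0$, the maximum of $\langle\xi,u\rangle_{nM}$ over bin-constant $u$ with $0\le u\le z$ equals $zs$. We claim that, with probability at least $1-C/n$,

$$1/8\le s\le2.\tag{11}$$

Since $\xi\le Z$, we have $\mathbb Es\le1$. In a bin containing $\nu$ rows,
$$\Big(\sum\xi_{im}\Big)_+\ge\Big(\sum Z_{im}-3\nu\Big)_+\ge\sum(Z_{im}-3\nu)_+.$$
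Given $(Y_i,Y'_{im})$, the number of rows in the bin of $Y'_{im}$ has mean $1+(nM-1)/L\le2h_0/h$. Also, every $Y_i$ is at distance at least $1/2$ from one endpoint of $[0,1]$. Jensen's inequality, the symmetry of $K$ and (5) therefore give

$$\mathbb Es\ge\mathbb E(Z_{11}-6h_0/h)_+\ge\int_0^{1/(2h)}(K-6h_0)_+\ge\frac14.$$

Let $W_i=M^{-1}\sum_mZ_{im}$, so that $\mathbb EW_i^2\le1+c/(Mh)\le1+c$. Replacing observation $i$ and its auxiliary samples by an independent copy changes $s$ by at most $(W_i+W_i'+6)/n$. The Efron–Stein inequality gives $\operatorname{Var}s\le C/n$, and Chebyshev's inequality proves (11).

**The estimator on the good event.** Assume (10) and (11). Write $\hat f=\sum_l\hat\lambda_lg_l+\hat u$ and $t=1-\hat\lambda_j$. Up to an additive constant, the criterion (1) is

$$\Phi(f)=\|f-g_j\|_{nM}^2-2\langle\xi,f-g_j\rangle_{nM}.$$

Suppose first that $j=0$. Let $u$ equal $\tau$ on the bins where the sum of $\xi$ is positive, and $0$ elsewhere. Then

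$$-2C_1\psi t-2s\tau(1-t)\le\Phi(\hat f)\le\Phi(g_0+u)\le\tau^2-2s\tau.$$

Thus $2t(s\tau-C_1\psi)\le\tau^2$. Since $s\tau-C_1\psi\ge\tau/16$, we get $t\le8\tau$.

Suppose now that $j\ne0$. Then $0\le\hat u\le t\tau$, and $\Phi(\hat f)\le\Phi(g_j)=0$ gives

$$\|\hat f-g_j\|_{nM}^2\le2C_1\psi t+2s\tau t\le5\tau t.$$

On the other hand, $|e_j|\le1$ and (10) give

$$\|\hat f-g_j\|_{nM}\ge\langle e_j,g_j-\hat f\rangle_{nM}\ge t(\delta/4-\tau)\ge t\delta/8.$$

Hence $t\le320\tau/\delta^2$.

In both cases $\|\hat f-g_j\|_\infty\le3t+\tau\le C\psi$. Outside the good event the squared error is at most $16$, which contributes at most $C/n\le C\psi^2$ to the risk. This proves Theorem 2. ∎

### B.7 The transition in $M$

**Part (a).** The class $\mathcal F_{M_0}$ contains every $g_j$. Hence the distances in (4) vanish, and $\mathcal E_h(\hat f)=\|\hat f-g_0\|^2$ under $f_0$. With $U=4$ we have $U^2+1/h\le5/h$, so (3) holds for $M\ge CM_0$. Theorems 1 and 2 give the bounds on the excess risk.

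Extended by zero, $f_0$ has a Lipschitz derivative on $\mathbb R$. Taylor's formula and the symmetry of $K$ give $\|g_0-f_0\|_\infty\le Ch^2$. Moreover $f_j(y|x)\le48\min(y,1-y)^2$, so Chebyshev's inequality gives

$$0\le1-\int_0^1g_j(y|x)\,dy\le\int_0^1f_j(y|x)\,\frac{h^2\int t^2K(t)\,dt}{\min(y,1-y)^2}\,dy\le Ch^2.$$

After decreasing $h_0$ if necessary, this also verifies the mass condition of Theorem 4 for our model.

If $h^2\le\psi$, every $f\in\mathcal F_{M_0}$ integrates to $1+O(\psi)$, uniformly in $x$. So $\|\operatorname{norm}(\hat f)-f_0\|$ and $\|\hat f-g_0\|$ differ by at most $C\psi$. Both bounds therefore carry over for $n\ge n_0$.

**Part (b).** The first bound follows from Theorem 2 with $M_0=M$, and the lower bound follows from Theorem 1. For the remaining upper bound, take the hull of the $g_l$, whose complexity is at most $6\sqrt k$. Under $f_j$, put $d_l=g_l-g_j$. The inequality $\Phi(\hat f)\le0$ implies

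$$\|\hat f-g_j\|^2\le2\max_l|\langle\xi,d_l\rangle_{nM}|+\max_{l,l'}|\langle d_l,d_{l'}\rangle_{nM}-\langle d_l,d_{l'}\rangle|.$$

By Lemma 2 with $t=5k$ and a union bound, this is at most $C\psi$ with probability at least $1-C/n$. The squared error never exceeds $9$, so the risk is at most $C\psi$. ∎

## Appendix C: Prescribing the Risk Curve

We prove Theorem 3. Here $g=f_h^\star=T_h1$. By (5), $1/4\le g\le1$, and $\operatorname{Var}K_h(Y-y)\ge1$ for all $y\in[0,1]$. Put $\xi=Z-g$. We first treat $M\le M_1$ for a fixed integer $M_1$. Implicit constants in this appendix may depend on everything except $n$.

**Directions with different noise levels.** For $z\in(0,1]$, let $\eta_z=\mathbf 1_{[0,z/2)}-\mathbf 1_{[z/2,z)}$ and

$$A_i(z)=\frac1M\sum_m\xi_{im}\,\eta_z(Y'_{im}).$$

This variable is bounded, centered and independent of $X_i$. Each summand has variance $v_z=\int_0^z\operatorname{Var}K_h(Y-y)\,dy\ge z$. Two distinct summands have covariance $\operatorname{Var}T_h\eta_z(Y)$. The standard deviation of $A_i(z)$ is therefore

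$$\sigma_M(z)=\sqrt{v_z/M}\,\sqrt{1+(M-1)\theta_z},\qquad\theta_z=\frac{\operatorname{Var}T_h\eta_z(Y)}{v_z}.$$

The map $z\mapsto\theta_z$ is continuous. It tends to $0$ as $z\to0$, because $|T_h\eta_z|\le cz/h$. It is positive at $z=1$, because $T_h\eta_1$ is not constant by Lemma 1. Its range thus contains an interval.

The functions $\theta\mapsto\sqrt{1+(M-1)\theta}$, for $M\le M_1$, are linearly independent on that interval. Indeed, take a vanishing nontrivial combination, and let $M^*$ be its largest index with a nonzero coefficient. Clearly $M^*\ge2$. By analyticity, the combination vanishes for all $\theta>-1/(M^*-1)$. At this endpoint exactly one term has an unbounded derivative, which is a contradiction.

It follows that the vectors $(\sigma_M(z))_{M\le M_1}$, for $z\in(0,1]$, span $\mathbb R^{M_1}$. We can therefore choose points $z_l$ and reals $\beta_l$, for $l\le M_1$, such that

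$$\sqrt{2/\pi}\,\sum_l\beta_l\,\sigma_M(z_l)=\sqrt{r_M}\qquad(M\le M_1).\tag{12}$$

**The class.** Put $\omega=n^{-\gamma/2}$, $L=\lceil n^{1-\gamma}\log n\rceil$ and $\tau=\omega^2\sqrt{n/L}$. Then $\tau/\omega\to0$, $L\to\infty$ and $n/L\to\infty$. Divide the covariate space into $L$ equal bins. Consider all functions

$$g(y)+t\,\omega\,\eta_1(y)+\tau\sum_lu_l(x)\,\eta_{z_l}(y),$$

where $t\in[0,1]$ and each $u_l$ is constant on bins with $|u_l|\le|\beta_l|+t\beta_l$. They form a convex polytope that contains $g$. For large $n$, they take values in $[0,2]$.

Discretize $t$ and the $M_1L$ values of the $u_l$. A coefficient whose range is below the required precision needs only one grid point. For the others, use $\log(1+x)\le C_\rho x^{2\rho}$ for $x\ge1$. The entropy in supremum norm is then at most $O(\omega^{2\rho}+L\tau^{2\rho})\,\varepsilon^{-2\rho}$ for all $\varepsilon>0$. The prefactor tends to zero because $\gamma(1+\rho)>1$. Thus Assumption 1 holds with $A=1$ and $F=2$ for large $n$.

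**The criterion.** For fixed $t$, the maximum of $\langle\xi,u_l\eta_{z_l}\rangle_{nM}$ over $u_l$ is $(|\beta_l|+t\beta_l)\sqrt{L/n}\,W_l$, where

$$W_l=\frac1{\sqrt{nL}}\sum_{\text{bins }I}\Big|\sum_i\mathbf 1\{X_i\in I\}A_i(z_l)\Big|.$$

The inner sums all have the same law. Each has bounded, centered, i.i.d. terms and variance $\sigma_M(z_l)^2n/L\to\infty$. The central limit theorem and uniform integrability give $\mathbb EW_l\to\sqrt{2/\pi}\,\sigma_M(z_l)$. The Efron–Stein inequality gives $\operatorname{Var}W_l=O(1/L)$. Also $\mathbb E\langle\xi,\eta_1\rangle_{nM}^2=O(1/n)=o(\omega^2)$. By (12),

$$S:=\omega^{-1}\langle\xi,\eta_1\rangle_{nM}+\sum_l\beta_lW_l\longrightarrow\sqrt{r_M}\quad\text{in }L^2.$$

Since $|\eta_1|=1$ almost everywhere, both $\|f-g\|_{nM}^2$ and $\|f-g\|^2$ equal $\omega^2t^2+O(\omega\tau)$, uniformly over the class. After minimization over the $u_l$, the criterion (1) therefore equals

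$$\omega^2\big(t^2-2tS+O(\tau/\omega)\big)$$

plus a term that does not depend on $t$. Comparing any minimizer $\hat t$ with $t=\sqrt{r_M}$ gives

$$(\hat t-\sqrt{r_M})^2\le2|S-\sqrt{r_M}|+O(\tau/\omega).$$

Hence $n^\gamma\,\mathbb E\,\mathcal E_h(\hat f)=\mathbb E\hat t^{\,2}+o(1)\to r_M$ for each $M\le M_1$.

**All values of $M$.** Choose increasing integers $n(M_1)$ such that, for $n\ge n(M_1)$, the class built for $M_1$ satisfies the range and entropy conditions and

$$|n^\gamma\,\mathbb E\,\mathcal E_h(\hat f)-r_M|\le1/M_1\qquad(M\le M_1).$$

Let $\mathcal F^{(n)}$ be that class when $n(M_1)\le n<n(M_1+1)$, and let $\mathcal F^{(n)}=\{g\}$ when $n<n(1)$. This proves Theorem 3. ∎

## Appendix D: Renormalization

We prove Theorem 4. Write $g_l=\kappa_l\phi_l$, where $\kappa_l(x)=4\|g_l(\cdot|x)\|_2\in[2,4B]$. Every function in $\mathcal F$ is bounded by $B/2$ and has integral at least $1/(8B)$ for each $x$.

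Fix $j$ and put $d_l=\phi_l-\phi_j$. All $\phi_l(\cdot|x)$ have the same $L^2$-norm, so $\int\phi_jd_l\,dy=-\frac12\int d_l^2\,dy$ for every $x$. Since $\kappa_j-1\ge1$,

$$\langle g_j-\phi_j,d_l\rangle\le-\tfrac12\|d_l\|^2.$$

Put $\alpha=\|g_j-f_h^\star\|$ and $u=(t+\log(4N))/n$. By Lemma 2 and a union bound, with probability at least $1-e^{-t}$ we have, for all $l$,

$$\langle Z-\phi_j,d_l\rangle_{nM}\le(\alpha+C_B\sqrt u)\|d_l\|+C_Bu-\tfrac12\|d_l\|^2\le C_B'(\alpha^2+u)-\tfrac14\|d_l\|^2.\tag{13}$$

Write $\hat f=\sum_l\hat\lambda_l\phi_l$. First-order optimality in (1) gives

$$\langle Z-\phi_j,\hat f-\phi_j\rangle_{nM}\ge\|\hat f-\phi_j\|_{nM}^2\ge0.$$

Averaging (13) with weights $\hat\lambda_l$ and using convexity of the squared norm, we obtain

$$\|\hat f-\phi_j\|^2\le\sum_l\hat\lambda_l\|d_l\|^2\le4C_B'(\alpha^2+u).$$

For $f,f'\in\mathcal F$, the bounds on their values and integrals imply

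$$|\operatorname{norm}(f)-\operatorname{norm}(f')|\le8B|f-f'|+32B^3\int_0^1|f-f'|\,dy.$$

Thus $\operatorname{norm}$ is Lipschitz on $\mathcal F$ for $\|\cdot\|$, with a constant depending only on $B$. Since $\operatorname{norm}(\phi_j)=\operatorname{norm}(g_j)$ and $\log(4N)\le3\log N$, Theorem 4 follows. ∎
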